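\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\pj}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Detecting Copositive Tensors to Exponential Accuracy]
{A Randomized $m^n$-Time Algorithm for Detecting Copositive Tensors to Exponential Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 65H14, 68Q25, 90C23}
\keywords{copositivity, tensor, homotopy continuation, fine-grained complexity}

\begin{abstract}
The copositivity of a symmetric tensor of order $m$ and dimension $n$
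is determined by the minimum of its form on the simplex.
For every rational tensor of order $m\ge3$, we compute this minimum to accuracy
$\eps$, with probability at least $1-\eps$, in $m^n\cdot\poly$ bit operations
and polynomial space. Here $\poly$ is a polynomial in the input length,
$m$, $n$ and $\log(1/\eps)$.
Under the randomized strong exponential time hypothesis, for each $\delta>0$
the factor $m^n$ cannot be replaced by $m^{(1-\delta)n}$ once $m$ is large.
For $m=3$ we give a deterministic algorithm with the factor $2^n$.
Its base is optimal unless exhaustive search for Max-3-SAT can be improved exponentially.
The main tool is a new bound for homotopy continuation.
For any square system of polynomials of degree at most $d$, the zeros of a
random perturbation of size $\eps$ can be computed, with high probability,
at an average cost per zero that is polynomial in the input length,
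$d$ and $\log(1/\eps)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Copositive matrices and tensors}

A real symmetric tensor $\mA$ of order $m$ and dimension $n$ defines the form
\[
\mA(x):=\sum_{1\le i_1,\dots,i_m\le n}\mA_{i_1\dots i_m}x_{i_1}\cdots x_{i_m}.
\]
It is {\it copositive} when the number
\begin{equation}\label{vstar}
v^*:=\min_{x\in\Delta}\mA(x),\qquad
\Delta:=\{x\in\re^n:\ x\ge0,\ x_1+\cdots+x_n=1\},
\end{equation}
is nonnegative. Deciding this is co-NP-hard already for matrices \cite{MK},
so one expects an exponential running time. The question is which exponential.

For matrices, Kaplan's test \cite{Kap} solves one eigenvalue problem
for each of the $2^n-1$ faces of $\Delta$.
There is a similar criterion for tensors \cite{SQ}, but each face now carries
a nonlinear system. A generic form has $(m-1)^k$ complex critical points
on the affine hull of a $k$-dimensional face. The total is
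\begin{equation}\label{count}
\sum_{k=0}^{n-1}\binom{n}{k+1}(m-1)^k=\frac{m^n-1}{m-1}.
\end{equation}
A tensor counterpart of Kaplan's test should spend polynomial time
on each of these points. It should do so for all tensors,
including those with singular or nonisolated critical points.

\subsection{Existing algorithms}

Nie, Yang and Zhang \cite{NYZ} add the optimality conditions of
\eqref{vstar} to Lasserre's relaxations. Their algorithm terminates
for every tensor when the semidefinite programs are solved exactly,
and it is run with a small tolerance in practice.
Their theorem does not bound the running time.
Explicit relaxation orders for equations without solutions at infinity
are given in \cite{HQ}.
Simplicial partition \cite{CHQ} and grid search \cite{KLP}
are useful at low accuracy, but their known bounds are not polynomial
in the number of correct digits.

Algebraic methods solve \eqref{vstar} in time $m^{O(n)}$ \cite{BPR,Ren}.
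The constant in the exponent has been lowered to about $3$ in \cite{GS},
under regularity assumptions on the constraints.
For generic systems, the cost is essentially quadratic in the
number $D$ of solutions \cite{HL,SS}.
These methods produce an exact parametrization of the solutions,
which in general takes about $D^2$ bits to write down.

Homotopy methods follow the $D$ solutions one at a time.
For Gaussian random systems, the average cost of a path is polynomial
\cite{BP}; this is the setting of Smale's 17th problem, see also \cite{BC,Lai}.
For an arbitrary system perturbed by noise of size $\eps$,
B\"urgisser and Cucker \cite{BC} bound the expected number of steps by a
polynomial times $1/\eps$. That bound is exponential in the number of digits.

\subsection{Contributions}

We scale $\mA$ so that the absolute values of the coefficients of $\mA(x)$
sum to at most one. A rational point $u\in\Delta$ is an
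{\it $\eps$-minimizer} if $\mA(u)\le v^*+\eps$.
Such a point detects copositivity with tolerance $\eps$.
If $\mA(u)<0$, it refutes copositivity.
Otherwise, $\mA$ becomes copositive when $\eps$ is added to every entry.
Below, $\poly$ is a polynomial in the input length, the dimension,
the degree and $\log(1/\eps)$. We prove the following results.

\begin{itemize}
\item For every rational tensor of order $m\ge3$, a randomized algorithm
finds an $\eps$-minimizer with probability at least $1-\eps$,
in time $m^n\cdot\poly$ and space $\poly$ (Theorem~\ref{thm:main}).
No genericity is assumed, and no condition number appears.

\item For $m=3$, a deterministic algorithm finds an $\eps$-minimizer
in time $2^n\cdot\poly$ (Theorem~\ref{thm:cubic}).

\item Under the randomized strong exponential time hypothesis,
time $m^{(1-\delta)n}\cdot\poly$ is impossible for each $\delta>0$ and all large $m$.
Under the Max-3-SAT hypothesis, the best base exceeds $m/6$ for every $m\ge3$,
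and it equals $2$ for $m=3$ (Theorem~\ref{thm:lower}).
\end{itemize}

The first result rests on a general theorem.
Take any $k$ polynomials of degree at most $d$ in $k$ variables.
With high probability, the $d^k$ zeros of a random perturbation of size $\eps$
can be computed in time $d^k\cdot\poly$, and one of them in expected time $\poly$
(Theorem~\ref{thm:system}).
So the smoothed cost of finding a zero is polynomial in $\log(1/\eps)$.
We are not aware of an earlier bound of this kind in several variables.

The idea is as follows. With a Taylor expansion of polynomial order,
the length of a step is governed by the nearest singularity
{\it on the same sheet} of the solution curve.
The condition number enters only through its logarithm.
The curve has $d^k$ sheets and only $O(k^2d^k)$ relevant singularities,
and each singularity causes logarithmically many steps.

Several ingredients have precedents.
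High order predictors with validated steps appear in \cite{GL,vdH},
and the nearest singularity is used to choose steps in \cite{TVV}.
For one polynomial in one variable, Kim, Martens and Sutherland \cite{KMS}
bound the average cost of path lifting through the critical points of a
branched covering. Covers of algebraic curves by logarithmically many
analytic charts go back to Yomdin \cite{Yom}.
The algorithm for $m=3$ uses the convexity region of a cubic,
which was studied by Ahmadi and Zhang \cite{AZ}.

Section~2 fixes notation and states the classical results that we use.
Section~3 treats polynomial systems.
Section~4 gives the algorithms for copositivity, and Section~5 the lower bounds.
Section~6 discusses the scope of the results.

\section{Preliminaries}

For a vector, $|x|$ is the maximum norm, and for a matrix, $|J|$ is the induced norm.
For a polynomial, $\|f\|$ is the sum of the moduli of its coefficients.
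For a tuple, $\|P\|:=\max_i\|P_i\|$.
Thus our scaling is $\|\mA(x)\|\le1$. We write $\eps=2^{-L}$ with an integer $L\ge7$.

Time is counted in bit operations.
A tensor is given by the nonzero coefficients of $\mA(x)$.
A polynomial of degree at most $d$ may be given, more generally, as a sum of
products of at most $d$ affine polynomials with coefficients in $\mathbb{Q}[\sqrt{-1}]$.
This format includes monomial expansions and is preserved by affine substitutions.
The symbol $\poly$ denotes a polynomial, with absolute degree and coefficients,
in the input length, the number of variables, the degree and $L$.

We use Schottky's theorem in the form given by Ahlfors \cite{Ahl}.
If $g$ is holomorphic in the unit disc and omits the values $0$ and $1$, then
\begin{equation}\label{schottky}
\ln|g(s)|\le\frac{1+|s|}{1-|s|}\big(7+\max\{0,\ln|g(0)|\}\big).
\end{equation}

We also need some standard facts on curves \cite{Har}.
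Let $\mC\subset\pj^k\times\pj^1$ be cut out by $k$ generic forms of bidegree $(d,1)$.
By Bertini's theorem, $\mC$ is a smooth irreducible curve.
The projection $\pi:\mC\to\pj^1$ has degree $d^k$,
and the hyperplane class of $\pj^k$ has degree $kd^{k-1}$ on $\mC$.
By adjunction, the canonical class has bidegree $(kd-k-1,\,k-2)$.
Let $e_\sigma$ be the ramification index of $\pi$ at $\sigma$.
The Riemann--Hurwitz formula gives
\begin{equation}\label{RH}
\sum_{\sigma\in\mC}(e_\sigma-1)=(kd-k-1)kd^{k-1}+kd^k\le2k^2d^k .
\end{equation}

Finally, we use the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS}.
Its input is a closed convex set in $[0,1]^k$, given by an exact
polynomial-time separation oracle, and a rational number $V>0$.
In polynomial time, it finds a rational point of the set
or correctly reports that the set has volume at most $V$.

\section{A homotopy algorithm for polynomial systems}

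Let $P=(P_1,\dots,P_k)$ have degree at most $d$ in $x\in\cx^k$,
where $d\ge2$ and $\|P\|\le1$. Put $D:=d^k$ and
\begin{gather}
G_i:=x_i^d-1,\qquad
E_i:=a_i+\sum_{l=1}^k b_{il}x_l+\sum_{l=1}^k c_{il}x_l^d, \notag\\
H(x,t):=(1-t)G(x)+tP(x)+E(x). \label{homotopy}
\end{gather}
The coefficients of $E$ are random.
Let $\delta:=\eps/(5k)$, and let $\gamma$ be $\delta$ divided by a large power of two.
All real and imaginary parts of the coefficients are drawn independently
and uniformly from $\gamma\mathbb{Z}\cap[-\delta,\delta)$.
Then $\|E\|\le\eps$, and each coefficient satisfies
\begin{equation}\label{smallball}
\Pr\big[\text{it lies in a given disc of radius }r\big]\le(2r/\delta)^2
\qquad(r\ge\gamma).
\end{equation}

Let $J(x,t)$ be the Jacobian matrix of $H$ with respect to $x$.
For $K\ge1$, we call $H$ {\it $K$-regular} if there are continuous paths
$x^1,\dots,x^D:[0,1]\to\cx^k$, pairwise distinct at each $t$, such that
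\[
H(x^j(t),t)=0,\qquad|x^j(t)|<K,\qquad|J(x^j(t),t)^{-1}|<K .
\]
The paths are then real analytic.
We only need a crude estimate of $K$.

\begin{lemma}\label{lem:regular}
One can choose $\gamma$ and a power of two $K$, with $\log K$ and $\log(1/\gamma)$
polynomial in $k,d,L$, so that the following holds for every $P$ as above.
With probability at least $1-\eps$, the homotopy $H$ is $K$-regular
and $x^1(1),\dots,x^D(1)$ are all the zeros of $P+E$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ we have $\|H(\cdot,t)\|\le3$ and $\|\partial_tH\|\le3$.
For $\eta\le1\le R$, a disc of radius $R$ contains an $\eta$-net with
at most $(3R/\eta)^2$ points, and $[0,1]$ contains one with at most $3/\eta$ points.
We choose $\eta_1$ and $\eta_2$ below, and then take $\gamma\le\min\{\eta_1,\eta_2\}$.

First, we bound the zeros. Let $H^\infty$ be the part of $H$ of degree $d$ in $x$.
Suppose $|H^\infty(y,t)|\le\eta_1$ for some $t\in[0,1]$ and $|y|=1$.
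We may assume that $y_l=1$ for some $l$.
Move $t$ and the other coordinates of $y$ to nearby points of $\eta_1$-nets.
At the new point, $|H^\infty|\le(4+3d)\eta_1\le5d\eta_1$.
At a fixed point with $y_l=1$, the value of $H^\infty_i$ is $c_{il}$
plus terms that do not involve $c_{1l},\dots,c_{kl}$.
By \eqref{smallball}, our supposition has probability at most
\[
k(3/\eta_1)^{2k-1}(10d\eta_1/\delta)^{2k}\le\eta_1k(30d/\delta)^{2k}.
\]
Choose $\eta_1$ so that the right side is $\eps/2$.
Outside this event, a zero with $|x|\ge1$ satisfies $\eta_1|x|^d\le3|x|^{d-1}$.
Hence all zeros satisfy $|x|\le R:=3/\eta_1$.

Second, we bound $J^{-1}$.
On $\{|x|\le R\}\times[0,1]$, both $H$ and $J$ are Lipschitz with constant $M:=6d^2R^d$.
Suppose that $|Jv|\le\eta_2$ at a zero in this set, for some $|v|=1$.
We may assume that $v_l=1$ for some $l$.
At a nearby point of the $\eta_2$-net,
\begin{equation}\label{netpoint}
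|H|\le M\eta_2,\qquad|Jv|\le2M\eta_2 .
\end{equation}
Fix the net point and $l$. Condition on all coefficients except
$a_1,\dots,a_k$ and $b_{1l},\dots,b_{kl}$.
This fixes all columns of $J$ but the $l$th.
Choose a linear form $\phi$ that vanishes on these columns and whose largest
coefficient is $\phi_i=1$.
By \eqref{netpoint}, its value on the $l$th column has modulus at most $2kM\eta_2$.
Given the other entries of that column, this confines $b_{il}$ to a disc of radius $2kM\eta_2$.
Given the whole column, \eqref{netpoint} confines each of
$a_1,\dots,a_k$ to a disc of radius $M\eta_2$.
So the second supposition has probability at most
\[
k(3R/\eta_2)^{2k+1}(4kM\eta_2/\delta)^{2k+2}\le\eta_2k(12kMR/\delta)^{2k+2}.
\]
Choose $\eta_2$ so that the right side is $\eps/2$.
Let $K$ be the least power of two above $\max\{R,1/\eta_2\}$.

Outside the two events, each system $H(\cdot,t)$ has no zero at infinity
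and no singular zero. By B\'ezout's theorem, it has exactly $D$ zeros.
By the implicit function theorem, these form $D$ disjoint paths.
\end{proof}

From now on, $H=H_0+tH_1$ is $K$-regular with $\|H_0\|,\|H_1\|<4$.
The norm conditions hold for \eqref{homotopy}. Define
\[
\Lambda:=12d^2(2K)^d,\qquad r_1:=\frac1{4K\Lambda},\qquad
r_0:=r_1^2,\qquad B:=2^{33}K .
\]
For $|x|\le2K$ and complex $|t|\le2$, both $H$ and $J$ are
$\Lambda$-Lipschitz in $x$ and in $t$.

\begin{lemma}\label{lem:local}
Fix $j$ and $t\in[0,1]$. For complex $|s|\le r_0$ and $|w|\le r_1/(4K)$,
the equation $H(x,t+s)=w$ has a unique solution $X(s,w)$ with $|x-x^j(t)|\le r_1$.
It is holomorphic in $s$, and $|X(s,w)-X(s,0)|\le2K|w|$.
\end{lemma}

\begin{proof}
Consider the map $x\mapsto x-J(x^j(t),t)^{-1}\big(H(x,t+s)-w\big)$ on this polydisc.
Its derivative has norm at most $K\Lambda(r_1+r_0)\le1/2$.
It moves the center by at most $K(\Lambda r_0+|w|)\le r_1/2$.
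So it is a contraction of the polydisc, and its iterates converge uniformly in $s$.
Replacing $w$ by $0$ changes the map by at most $K|w|$,
and hence the fixed point by at most $2K|w|$.
\end{proof}

Let $\rho_j(t)$ be the supremum of all $r\le1/2$ such that $x^j$
extends from $t$ to a holomorphic map, bounded by $B$,
on the complex disc with center $t$ and radius $r$.
This extension solves $H=0$ by the identity theorem.
The function $\rho_j$ is $1$-Lipschitz on $[0,1]$,
and $\rho_j\ge r_0$ by Lemma~\ref{lem:local}.
The number $r_0$ is exponentially small.
The key fact is that $\rho_j$ is much larger on average.

\begin{prop}\label{prop:radius}
Under the above assumptions,
\begin{equation}\label{radius}
\sum_{j=1}^D\int_0^1\frac{dt}{\rho_j(t)}\le26\,k^2D\,\big(1+\ln(1/r_0)\big).
\end{equation}
\end{prop}

\begin{proof}
Assume first that $H_0$ and $H_1$ are generic.
Homogenize with $x_i=z_i/z_0$ to get a curve $\mC$ as in Section~2.
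Let $Z\subset\mC$ consist of the ramification points of $\pi$ and the points on the
$2k+1$ hyperplanes $z_0=0$ and $z_i=\pm2Kz_0$.
By \eqref{RH} and $d\ge2$,
\begin{equation}\label{weight}
\sum_{\sigma\in Z}e_\sigma\le(2k+1)kd^{k-1}+4k^2D\le6k^2D .
\end{equation}
Let $R_j(t)$ be the supremum of all $r\le1$ such that $\pi$ has a holomorphic section
over the disc with center $t$ and radius $r$
that passes through $(x^j(t),t)$ and avoids $Z$.
Lemma~\ref{lem:local} gives $R_j(t)\ge r_0$,
because the solution $X(s,0)$ satisfies $|X(s,0)|<2K$.

On such a disc, each function $(x_i+2K)/(4K)$ is holomorphic and omits $0$ and $1$.
Its modulus at the center is less than one.
By \eqref{schottky}, its modulus is at most $e^{21}$ on the disc of half the radius.
There $|x_i|\le4K(e^{21}+1)\le B$. Hence
\begin{equation}\label{half}
\rho_j(t)\ge R_j(t)/2 .
\end{equation}

Suppose $R_j(t)<1$, and let $\Omega$ be the disc of this radius.
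Let $U$ be a small disc around a point $s\in\partial\Omega$.
Then $\pi^{-1}(U)$ is a disjoint union of neighborhoods of the points $\sigma$ over $s$.
On each of them, $\pi$ has the form $\zeta\mapsto\zeta^{e_\sigma}$.
The section maps the connected set $U\cap\Omega$ into one of these neighborhoods,
so it has a limit $\sigma$ at $s$.
If $\sigma\notin Z$, the section extends to a neighborhood of $s$ and still avoids $Z$.
If this happened for every $s\in\partial\Omega$,
the extensions would patch together over a larger disc.
So some limit $\sigma$ lies in $Z$. We assign the index $j$ to one such $\sigma$.
Note that $R_j(t)=|t-\pi(\sigma)|$.

For fixed $t$, at most $e_\sigma$ indices are assigned to $\sigma$.
Indeed, each of them gives a lift of the segment $[t,\pi(\sigma))$
that avoids the ramification points and tends to $\sigma$.
Near $\sigma$, there are only $e_\sigma$ lifts of this segment.
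Two lifts that agree there agree everywhere, by uniqueness of path lifting.
Different indices give lifts with different initial points. Therefore,
\[
\sum_{j=1}^D\frac1{R_j(t)}\le
D+\sum_{\sigma\in Z,\ \pi(\sigma)\ne\infty}
\frac{e_\sigma}{\max\{r_0,|t-\pi(\sigma)|\}} .
\]
For every $s\in\cx$, the integral of $1/\max\{r_0,|t-s|\}$ over $[0,1]$
is at most $2+2\ln(1/r_0)$.
Together with \eqref{weight} and \eqref{half}, this proves \eqref{radius}.

In general, choose generic homotopies $H^{(\nu)}\to H$.
By the implicit function theorem and compactness, for large $\nu$
they satisfy the same assumptions with the same $K$,
and their paths converge uniformly to those of $H$.
The extensions that define $\rho_j^{(\nu)}$ are all bounded by $B$.
So Montel's theorem gives $\rho_j(t)\ge\limsup_\nu\rho_j^{(\nu)}(t)$.
Now \eqref{radius} follows from Fatou's lemma.
\end{proof}

The next algorithm takes steps of length at least $\rho_j(t)/8$
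without knowing $\rho_j(t)$. Set
\[
p:=\big\lceil\log_2\big(300\,dK(2B)^d/r_1\big)\big\rceil,\qquad
\theta:=r_1(r_0/2)^p,\qquad\tau:=\frac{r_1}{8K}.
\]

\begin{alg}\label{alg:path}
Given a dyadic vector $y$ with $|y-x^j(0)|\le\theta$, do the following.
\begin{itemize}
\item[Step 0:] Let $t:=0$.
\item[Step 1:] Compute, in exact arithmetic, the Taylor polynomial $T(s)$ of degree $p$
of the power series $Y(s)$ defined by $Y(0)=y$ and $H(Y(s),t+s)=H(y,t)$.
\item[Step 2:] Find the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that,
for every $i$, the absolute values of the real and imaginary parts of the coefficients of
$s\mapsto H_i(T(hs),t+hs)$ sum to at most $\tau$. Let $t':=\min\{t+h,1\}$.
\item[Step 3:] Starting from $T(t'-t)$, make $\lceil\log_2(1/\theta)\rceil+2$
Newton iterations for $H(\cdot,t')$.
Round each iterate to a fixed dyadic precision, with error at most $\theta/2$.
Call the result $y$ and let $t:=t'$.
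If $t=1$, output $y$. Otherwise, return to Step~1.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:system}
Let $P$ be any system of $k$ polynomials of degree at most $d\ge2$ in $k$ variables,
given as in Section~2, with $\|P\|\le1$. Draw $E$ as above, so that $\|E\|\le\eps$.
On the event of Lemma~\ref{lem:regular}, which has probability at least $1-\eps$,
the following hold.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:path} outputs a vector within $\theta\le\eps$ of $x^j(1)$.
It makes at most $1+9\int_0^1dt/\rho_j(t)$ iterations, each in time $\poly$.
\item[(ii)] All $d^k$ zeros of $P+E$ can be listed, each with error at most $\eps$,
in time $d^k\cdot\poly$ and working space $\poly$.
\item[(iii)] A uniformly random zero of $P+E$ can be computed,
with error at most $\eps$, in expected time $\poly$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $K>1/\eps$, we have $\theta\le\eps$.
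Assume that $|y-x^j(t)|\le\theta$ at the start of an iteration.
Write $\rho=\rho_j(t)$.

We first bound the step length from below.
The vector $w:=H(y,t)$ satisfies $|w|\le\Lambda\theta\le r_1/(4K)$.
So $Y(s)=X(s,w)$ in the notation of Lemma~\ref{lem:local},
and $|Y(s)-x^j(t+s)|\le2K\Lambda\theta$ for $|s|<r_0$.
By Cauchy's estimate, the $i$th Taylor coefficients of these two maps differ by at most
$2K\Lambda\theta r_0^{-i}$.
For $|s|\le1$, their Taylor polynomials of degree $p$ thus differ by at most
$4K\Lambda\theta r_0^{-p}=2^{-p}$.
For $|s|\le\rho/2$, the remainder of the series of $x^j$ is at most $B2^{-p}$.
Hence, on this disc,
\[
|T(s)-x^j(t+s)|\le2B\,2^{-p},\qquad
|H(T(s),t+s)|\le12d(2B)^d\,2^{-p}.
\]
The second bound holds because $H$ is $12d(2B)^{d-1}$-Lipschitz in $x$ for $|x|\le2B$.
If $h\le\rho/4$, it applies to $s\mapsto H(T(hs),t+hs)$ on the disc $|s|\le2$.
By Cauchy's estimate again, the sums in Step~2 are then at most
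$36d(2B)^d2^{-p}\le\tau$. So Step~2 selects $h>\rho/8$.

Next, we show that the algorithm stays on the path $x^j$.
For real $s\in[0,t'-t]$, put $f(s):=|T(s)-x^j(t+s)|$.
Step~2 ensures $|H(T(s),t+s)|\le\tau$ on this interval.
Whenever $f(s)\le r_1$, Lemma~\ref{lem:local} at the point $t+s$ gives
$f(s)\le2K\tau=r_1/4$.
Since $f$ is continuous and $f(0)\le\theta$, we get $f\le r_1/4$ throughout.
At a point whose distance to $x^j(t')$ is $r\le r_1$, we have $|J^{-1}|\le2K$.
A Newton iteration reduces the distance to at most $K\Lambda r^2\le r/4$.
So Step~3 restores the bound $|y-x^j(t')|\le\theta$.

On $[t,t+\rho/8]\cap[0,1]$ we have $\rho_j\le9\rho/8$.
Hence every iteration but the last covers an interval on which
the integral of $1/\rho_j$ is at least $1/9$. This gives the stated count.

It remains to bound the cost of an iteration.
The numbers $p$ and $\log(1/\theta)$ are at most $\poly$.
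So are the bit lengths of $y$ and $t$, since $h>r_0/8$.
The coefficients $Y_1,\dots,Y_p$ are found one after another,
by truncated series multiplication and a linear solve with $J(y,t)$.
To bound their length, write the equation for $Y$ as $Y-y=Q(Y-y,s)$.
Here $Q$ is a polynomial map with no constant term and no term $(Y-y)_l$.
Its coefficients have a common denominator $q$ of bit length $\poly$.
The substitutions $Y-y=qY'$ and $s=q^2s'$ give an equation of the same
form with Gaussian integer coefficients.
So $q^{2i-1}Y_i$ has Gaussian integer entries, and $|Y_i|\le2Kr_0^{-i}$.
Thus Step~1 takes time $\poly$.
Step~2 expands $\poly$ univariate polynomials of degree at most $dp+1$.
Step~3 solves $\poly$ linear systems of bit length $\poly$.

(ii) Let $\omega$ be a vector of $d$th roots of unity, and let $G'$ be the Jacobian of $G$.
On the polydisc $|x-\omega|\le1/(8d)$, the map
$x\mapsto x-G'(\omega)^{-1}H(x,0)$ has derivative of norm at most
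$e^{1/8}-1+e^{1/8}\eps<1/2$. It moves $\omega$ by at most $\eps/d$.
So it is a contraction of the polydisc.
Its fixed point is a zero of $H(\cdot,0)$, and rounded iteration finds it
to accuracy $\theta$ in time $\poly$.
These $D$ polydiscs are disjoint, so we get all the points $x^j(0)$.
Run Algorithm~\ref{alg:path} from each of them in turn.
By (i) and Proposition~\ref{prop:radius}, the total number of iterations is at most
$235\,k^2D\,(1+\ln(1/r_0))$.

(iii) Choose $\omega$ uniformly at random and divide the last bound by $D$.
\end{proof}

\begin{remark}
Let $F$ consist of $k$ forms of degree $d$ in $z_0,\dots,z_k$, with $\|F\|\le1$.
Apply (iii) to $P(x)=F(1,x)$, and rescale the output $(1,y)$ to a vector $z$ with $|z|=1$.
Then $|F(z)|\le(2d+1)\eps$.
So an approximate form of B\'ezout's theorem, measured by the residual,
is solvable in randomized time $\poly$ for every such $F$.
The point $z$ need not be close to an exact zero of $F$.
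\end{remark}

\section{Algorithms for detecting copositivity}

Let $S=\{i_0,\dots,i_k\}\subseteq\{1,\dots,n\}$ with $k\ge1$.
Define the affine map $x_S(y)$ by $x_{i_l}=y_l$ for $1\le l\le k$,
$x_{i_0}=1-\sum_ly_l$, and $x_i=0$ for $i\notin S$.
It maps $\Delta^k:=\{y\ge0:\sum_ly_l\le1\}$ onto the face of $\Delta$ indexed by $S$.
Put $g_S(y):=\mA(x_S(y))$, so that $\|g_S\|\le n^m$.
For $c\in[0,1]^n$, consider the system
\[
P^{S,c}_l:=\frac1{M_0}\Big(\frac{\partial g_S}{\partial y_l}+c_{i_l}-c_{i_0}\Big)
\quad(1\le l\le k),\qquad M_0:=2m^2n^m .
\]
Its zeros are the critical points of $\mA(x)+c^Tx$ on the affine hull of the face.
It has degree at most $d:=m-1$ and norm at most one.
It has length $\poly$ in the format of Section~2. Set
\begin{gather*}
\eta:=\Big(\frac{\eps}{8M_0}\Big)^n,\qquad K_1:=\frac{n!}{\eta},\\
r:=\min\Big\{\frac{\eps}{16mn},\ \frac1{4K_1d^22^d}\Big\},\qquad
L':=\big\lceil\log_2(4K_1/r)\big\rceil .
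\end{gather*}

\begin{alg}\label{alg:cop}
Given a tensor $\mA$ of order $m\ge3$ and $\eps=2^{-L}$, do the following.
\begin{itemize}
\item[Step 0:] Draw $\tilde c$ uniformly from $\big(2^{-L'}\mathbb{Z}\cap[0,\eps/4)\big)^n$.
Let $u$ be a vertex of $\Delta$ with the least value of $\mA$.
\item[Step 1:] For each $S$ with $|S|\ge2$, apply Theorem~\ref{thm:system}(ii)
to $P^{S,\tilde c}$ with accuracy $2^{-L'}$.
Abandon $S$ if a singular matrix is met, or if the time or space bound of that theorem is exceeded.
\item[Step 2:] Whenever Step~1 lists a vector $y$, form $x_S(\mathrm{Re}\,y)$.
Replace its negative entries by zero and rescale it to a point $u'\in\Delta$.
If $\mA(u')<\mA(u)$, let $u:=u'$.
\item[Step 3:] Output $u$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:main}
For every rational symmetric tensor $\mA$ of order $m\ge3$ and dimension $n$
with $\|\mA(x)\|\le1$, the following hold.
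\begin{itemize}
\item[(i)] Algorithm~\ref{alg:cop} always runs in time $m^n\cdot\poly$ and space $\poly$,
and it outputs a rational point $u\in\Delta$.
\item[(ii)] With probability at least $1-\eps$, we have $\mA(u)\le v^*+\eps$.
\item[(iii)] If $\mA$ is copositive, then $\mA(u)\ge0$.
If $v^*<-\eps$, then $\mA(u)<0$ with probability at least $1-\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $L'\le\poly$. So a face of dimension $k$ costs $(m-1)^k\cdot\poly$,
and \eqref{count} gives the time bound.
Only the current path and the best point are stored.

(ii) Regard $\tilde c$ as the truncation to $L'$ binary places of a
uniformly distributed vector $c\in[0,\eps/4)^n$.
The Jacobian matrix $J_S$ of $P^{S,c}$ does not depend on $c$.
Its entries are at most one in absolute value on $\Delta^k$. Let
\[
Z_S:=\{y\in\Delta^k:\ |\det J_S(y)|\le\eta\}.
\]
By the area formula, the image of $Z_S$ under $\nabla g_S/M_0$ has measure at most $\eta$.
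The random vector $\big((c_{i_0}-c_{i_l})/M_0\big)_l$ has density at most $(4M_0/\eps)^k$.
So the probability that some $P^{S,c}$ has a zero in $Z_S$ is at most
$2^n\eta(4M_0/\eps)^{n-1}\le\eps/2$. Fix $c$ outside this event.

Let $u^*$ minimize $\mA(x)+c^Tx$ on $\Delta$. Then $\mA(u^*)\le v^*+\eps/4$.
If $u^*$ is a vertex, Step~0 suffices.
Otherwise, let $S$ be its support, and write $u^*=x_S(y^*)$.
The point $y^*$ is interior to $\Delta^k$, so $P^{S,c}(y^*)=0$ and $y^*\notin Z_S$.
Cramer's rule gives $|J_S(y^*)^{-1}|\le K_1$.

With probability at least $1-2^{-L'}\ge1-\eps/2$, Step~1 succeeds for this $S$.
It then lists all zeros of a system $Q$ with $\|Q-P^{S,c}\|\le2^{1-L'}\le r/(2K_1)$.
Consider the map $y\mapsto y-J_S(y^*)^{-1}Q(y)$ on the complex polydisc $|y-y^*|\le r$.
Its derivative has norm at most $K_1(d^22^dr+d2^dr)\le1/2$,
and it moves $y^*$ by at most $r/2$.
So $Q$ has a zero in the polydisc, and Step~1 lists a vector $y$ with $|y-y^*|\le2r$.

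The $\ell_1$ distance from $x_S(\mathrm{Re}\,y)$ to $u^*$ is at most $4nr$.
Removing negative entries does not increase it, and rescaling at most doubles it.
The form $\mA$ is $m$-Lipschitz on $\Delta$ for the $\ell_1$ norm. Therefore,
\[
\mA(u)\le\mA(u^*)+8mnr\le v^*+\eps .
\]

(iii) This follows from (i) and (ii).
\end{proof}

For $m=3$, the $2^k$ critical points on a face can be replaced by one convex problem.

\begin{theorem}\label{thm:cubic}
For every rational symmetric tensor of order three with $\|\mA(x)\|\le1$,
an $\eps$-minimizer can be computed deterministically
in time $2^n\cdot\poly$ and space $\poly$.
\end{theorem}

\begin{proof}
For $|S|=k+1\ge2$ and a rational number $\lambda$, put
$\phi_S(y):=g_S(y)+\frac{\eps}8y^Ty$ and
\[
C_{S,\lambda}:=\{y\in\Delta^k:\ \nabla^2\phi_S(y)\succeq0,\ \phi_S(y)\le\lambda\}.
\]
The Hessian of a cubic is affine in $y$.
So the first two conditions define a convex set, on which $\phi_S$ is convex.
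Hence $C_{S,\lambda}$ is closed and convex.
It has an exact separation oracle, which checks the three conditions in order.
If the second fails at $y$, Gaussian elimination gives a rational $v$ with
$v^T\nabla^2\phi_S(y)v<0$, and $v^T\nabla^2\phi_S(\cdot)v\ge0$ is a violated linear inequality.
If only the third fails, the gradient of $\phi_S$ gives one.
A cut with zero normal vector shows that the set is empty.

Suppose $\lambda\ge v^*+\eps/4$, and a minimizer $x_S(y^*)$ has support $S$ with $|S|\ge2$.
Then $\nabla^2g_S(y^*)\succeq0$. Put $\beta:=\eps/(24n^5)$ and recall that $\|g_S\|\le n^3$.
On the simplex $y^*+\beta(\Delta^k-y^*)$, the Hessian of $g_S$ differs from its value at $y^*$
by at most $6n^5\beta=\eps/4$ in spectral norm.
There we also have $\phi_S\le v^*+3n^4\beta+\eps/8\le\lambda$.
So $C_{S,\lambda}$ contains this simplex and has volume at least $\beta^n/n!$.

For a given $\lambda$, examine the vertices of $\Delta$,
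and run the ellipsoid method on every $C_{S,\lambda}$ with $V=\beta^n/(2\,n!)$.
In time $2^n\cdot\poly$, this either finds $u\in\Delta$ with $\mA(u)\le\lambda$
or shows that $\lambda<v^*+\eps/4$.
Bisect $[-1,1]$ until the interval has length at most $\eps/2$.
The point attached to its upper end is an $\eps$-minimizer.
\end{proof}

\section{Lower bounds}

We use two standard hypotheses, both for randomized algorithms with bounded error.
They concern formulas in $N$ variables, and they ignore factors that are polynomial
in the length of the formula.
The {\it strong exponential time hypothesis} (SETH) \cite{IP} says that for each $\delta>0$
there is $\kappa\ge3$ such that $\kappa$-SAT cannot be solved in time $2^{(1-\delta)N}$.
The {\it Max-3-SAT hypothesis} (see \cite{LWW}) says that Max-3-SAT
cannot be solved in time $2^{(1-\delta)N}$ for any $\delta>0$.

For fixed $m$, consider the problem of distinguishing $v^*\ge\eps$ from $v^*\le-\eps$.
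Let $b_m$ be the infimum of all $b\ge1$ for which a randomized algorithm
solves it in time $b^n\cdot\poly$.
An $(\eps/2)$-minimizer decides the problem, so $b_m\le m$ for $m\ge3$ and $b_3\le2$.

\begin{theorem}\label{thm:lower}
The numbers $b_m$ satisfy the following.
\begin{itemize}
\item[(i)] Under SETH, $b_m=m^{1-o(1)}$ as $m\to\infty$.
\item[(ii)] Under the Max-3-SAT hypothesis, $b_3=2$, and $m/6<b_m\le m$ for all $m\ge3$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\kappa\ge3$ and $q=2^\ell\ge2$ with $\kappa(q-1)\le m$.
Take a formula with $N$ variables and at most $\kappa$ literals in each clause.
Let $\mu$ be the least number of clauses that an assignment can violate.
Split the variables into $n-1=\lceil N/\ell\rceil$ blocks,
and encode block $i$ by a number $z_i\in\{0,\dots,q-1\}$.
A clause involves at most $\kappa$ blocks.
By interpolation, the number of violated clauses is a polynomial $V(z)$
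of degree at most $\kappa(q-1)\le m$.
Let $\Omega:=\{z\ge0:\sum_iz_i\le qn\}$, which contains all these grid points.
On $\Omega$, the polynomial $V$ has an integer Lipschitz constant $C$ for the maximum norm,
which is polynomial in the length of the formula. Define
\[
w(s):=s\prod_{a=1}^{q-1}(s-a)^2,\qquad F(z):=V(z)+4^qC^2\sum_iw(z_i).
\]
The degree of $F$ is at most $m$, because $2q-1\le3(q-1)$.

For $s\ge0$, let $a$ be a nearest point of $\{0,\dots,q-1\}$.
The factor of $w$ that vanishes at $a$ is at least $(s-a)^2$,
and each other factor is at least $1/4$. So $w(s)\ge4^{-q}(s-a)^2$.
For $z\in\Omega$, let $\hat z$ be the grid point obtained by rounding each coordinate in this way.
Then
\[
F(z)\ge V(\hat z)-C|z-\hat z|+C^2|z-\hat z|^2\ge\mu-\tfrac14 .
\]
Hence $\mu-\frac14\le\min_\Omega F\le\mu$.

The substitution $z_i=qnx_i$ for $i<n$ maps $\Delta$ onto $\Omega$.
For an integer $j$, homogenize $F-j-\frac12$ to degree $m$ with powers of $x_1+\cdots+x_n$.
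The resulting tensor has minimum at most $-\frac12$ if $\mu\le j$,
and at least $\frac14$ otherwise.
It is constructed in polynomial time, and after scaling its gap $\eps$ is inverse polynomial.
Thus, for every $b>b_m$, we can compute $\mu$ in time $b^{N/\ell}$, up to polynomial factors.

(i) Given $\delta\in(0,1)$, take $\kappa$ from SETH.
For $m\ge2\kappa$, let $q$ be the largest power of two with $\kappa q\le m$.
Then $b_m\ge q^{1-\delta}\ge(m/2\kappa)^{1-\delta}$.
Let $m\to\infty$ and then $\delta\to0$.

(ii) Take $\kappa=3$, and let $q$ be the largest power of two with $3(q-1)\le m$.
Then $b_m\ge q>m/6$. For $m=3$ we have $q=2$.
\end{proof}

\section{Conclusions and discussions}

Copositivity can be detected with tolerance $\eps$ at a cost that is linear in the
generic number \eqref{count} of critical points and polynomial in $\log(1/\eps)$.
This holds for every rational tensor of order $m\ge3$.
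Under SETH, the exponent of $m$ is asymptotically optimal.

\subsection*{Comparison with the complete semidefinite algorithm}
Algorithm~\ref{alg:cop} and the algorithm of \cite{NYZ} start from the same
optimality conditions, but their guarantees differ.
With exact semidefinite solvers, the latter decides copositivity exactly,
including on the boundary of the cone, and it proves a lower bound for $v^*$.
Algorithm~\ref{alg:cop} has an a priori bound on time and memory.
Its refutations are always valid, but it may miss a tensor with $-\eps\le v^*<0$,
and it returns no certificate of copositivity.
We have not optimized the polynomial factors, and we make no claim about practical speed.

\subsection*{Remaining questions}
We do not know a deterministic algorithm with running time $m^n\cdot\poly$ for $m\ge4$.
The exact value of $b_m$ for these orders is also open.
Theorem~\ref{thm:cubic} shows that $b_3$ is smaller than the count of critical points suggests.
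Our lower bounds do not cover matrices,
and we do not know whether the base $2$ in Kaplan's test can be reduced.

\begin{thebibliography}{99}

\bibitem{Ahl} L.~V.~Ahlfors.
An extension of Schwarz's lemma.
{\it Trans. Amer. Math. Soc.} 43 (1938), 359--364.

\bibitem{AZ} A.~A.~Ahmadi and J.~Zhang.
Complexity aspects of local minima and related notions.
{\it Adv. Math.} 397 (2022), 108119.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy.
{\it Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{BP} C.~Beltr\'an and L.~M.~Pardo.
Fast linear homotopy to find approximate zeros of polynomial systems.
{\it Found. Comput. Math.} 11 (2011), 95--129.

\bibitem{BC} P.~B\"urgisser and F.~Cucker.
On a problem posed by Steve Smale.
{\it Ann. of Math.} 174 (2011), 1785--1836.

\bibitem{CHQ} H.~Chen, Z.-H.~Huang and L.~Qi.
Copositivity detection of tensors: theory and algorithm.
arXiv:1603.01823.

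\bibitem{KLP} E.~de Klerk, M.~Laurent and P.~A.~Parrilo.
A PTAS for the minimization of polynomials of fixed degree over the simplex.
{\it Theoret. Comput. Sci.} 361 (2006), 210--225.

\bibitem{GS} A.~Greuet and M.~Safey El Din.
Probabilistic algorithm for polynomial optimization over a real algebraic set.
{\it SIAM J. Optim.} 24 (2014), 1313--1343.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
{\it Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GL} A.~Guillemot and P.~Lairez.
Validated numerics for algebraic path tracking.
{\it Proc. ISSAC}, 2024.

\bibitem{Har} R.~Hartshorne.
{\it Algebraic Geometry}. Springer, 1977.

\bibitem{vdH} J.~van der Hoeven.
Reliable homotopy continuation. Technical report, HAL, 2011.

\bibitem{HL} J.~van der Hoeven and G.~Lecerf.
On the complexity exponent of polynomial system solving.
{\it Found. Comput. Math.} 21 (2021), 1--57.

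\bibitem{HQ} Z.~Hua and Z.~Qu.
Exactness and effective degree bound of Lasserre's relaxation for polynomial
optimization over finite variety. arXiv:2110.13766.

\bibitem{IP} R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
{\it J. Comput. System Sci.} 62 (2001), 367--375.

\bibitem{Kap} W.~Kaplan.
A test for copositive matrices.
{\it Linear Algebra Appl.} 313 (2000), 203--206.

\bibitem{KMS} M.-H.~Kim, M.~Martens and S.~Sutherland.
Geometry of polynomials and root-finding via path-lifting.
{\it Nonlinearity} 31 (2018), 414--457.

\bibitem{Lai} P.~Lairez.
A deterministic algorithm to compute approximate roots of polynomial systems
in polynomial average time.
{\it Found. Comput. Math.} 17 (2017), 1265--1292.

\bibitem{LWW} A.~Lincoln, V.~Vassilevska Williams and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs.
{\it Proc. SODA}, 2018.

\bibitem{MK} K.~G.~Murty and S.~N.~Kabadi.
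Some NP-complete problems in quadratic and nonlinear programming.
{\it Math. Program.} 39 (1987), 117--129.

\bibitem{NYZ} J.~Nie, Z.~Yang and X.~Zhang.
A complete semidefinite algorithm for detecting copositive matrices and tensors.
{\it SIAM J. Optim.} 28 (2018), 2902--2921. arXiv:1711.03704.

\bibitem{Ren} J.~Renegar.
On the computational complexity of approximating solutions for real algebraic formulae.
{\it SIAM J. Comput.} 21 (1992), 1008--1025.

\bibitem{SS} M.~Safey El Din and \'E.~Schost.
Bit complexity for multi-homogeneous polynomial system solving:
application to polynomial minimization.
{\it J. Symbolic Comput.} 87 (2018), 176--206.

\bibitem{SQ} Y.~Song and L.~Qi.
Necessary and sufficient conditions for copositive tensors.
{\it Linear Multilinear Algebra} 63 (2015), 120--131.

\bibitem{TVV} S.~Telen, M.~Van Barel and J.~Verschelde.
A robust numerical path tracking algorithm for polynomial homotopy continuation.
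{\it SIAM J. Sci. Comput.} 42 (2020), A3610--A3637.

\bibitem{Yom} Y.~Yomdin.
Analytic reparametrization of semi-algebraic sets.
{\it J. Complexity} 24 (2008), 54--76.

\end{thebibliography}

\end{document}
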